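# ON STRONG MONOTONICITY IN PARAMETRIC COMPLEMENTARITY PROBLEMS OVER CONVEX CONES

Claude

*Autonomous unpublished manuscript*

Strong monotonicity, in the sense of Cottle, is studied for the parametric nonlinear complementarity problem over a proper convex cone. A necessary and sufficient condition is given for mappings with uniformly positive definite Jacobian. The cones which admit strong monotonicity are then classified under the following assumptions: the cone is semialgebraic, it and its dual are facially exposed, the Jacobian $M$ at the origin is symmetric, the constant term $q$ is interior to the dual cone, and $M^{-1}q$ is interior to the cone. Up to a linear change of variables, they are exactly the cones obtained by carrying a reflection-invariant polyhedral cone, which satisfies inequalities of Cottle's type, along the normal spaces of an isoparametric submanifold. Neither semialgebraicity nor facial exposedness can be omitted.

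*Key words*: Nonlinear Complementarity, Parametric Solution, Strong Monotonicity, Convex Cone, Isoparametric Submanifold, Shrinkage.

## 1. Introduction

Let $K$ be a proper cone in $\mathbf R^n$ and let $K^*$ be its dual. The parametric complementarity problem (PCP) over $K$ is the following.

**Problem 1.1** (PCP). *Given $f:\mathbf R^n\to\mathbf R^n$, $q\in K^*$ and $p\in\mathbf R^n$, find for every $t\ge0$ a vector $z(t)$ such that*
$$z(t)\in K,\qquad w(t)\equiv f(z(t))+q+tp\in K^*,\qquad \langle z(t),w(t)\rangle=0 .$$

A solution is *monotone* if $z(t)-z(s)\in K$ whenever $s\le t$. The triple $(f,q,K)$ is *strongly monotone* if the solution is monotone for every $p$.

The question of monotonicity was raised by Maier [14] for elastoplastic structures under proportional loading. A monotone Lipschitz solution satisfies $\dot z\in K$ and $\langle\dot z,w\rangle=0$ almost everywhere, and this is the flow rule. Thus monotonicity is what allows the irreversible evolution to be computed from a static problem. For $K=\mathbf R^n_+$ and $f(z)=Mz$, with $M$ a P-matrix, Cottle [5] proved that strong monotonicity is equivalent to
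$$\tilde M^{-1}\tilde q\ge0$$
for all principal submatrices $\tilde M$ and the corresponding subvectors $\tilde q$. Related results are due to De Donato and Maier [6] and Kaneko [10], and the same inequalities underlie the $n$-step pivoting method of Pang and Chandrasekaran [17]. Megiddo [15] extended Cottle's theorem to nonlinear $f$.

In these results the cone is the orthant, which corresponds to piecewise linear yield conditions. A curved yield surface leads to a non-polyhedral cone, and one may ask which curved cones allow strong monotonicity at all. There are obvious examples, such as the second-order and semidefinite cones, where rotational symmetry reduces the problem to a polyhedral one for the eigenvalues.

Our main result, Theorem 5.1, is that such a reduction is forced. Assume that $K$ is semialgebraic, that $K$ and $K^*$ are facially exposed, that $f$ has a uniformly positive definite Jacobian with $f(0)=0$ and $M=Df(0)$ symmetric, and that $q\in\operatorname{int}K^*$ and $M^{-1}q\in\operatorname{int}K$. If $(f,q,K)$ is strongly monotone, then $M^{1/2}K$ is swept out by one polyhedral cone moving along the normal spaces of an isoparametric submanifold. The polyhedral cone is invariant under a reflection group and satisfies inequalities of Cottle's type. Conversely, every cone of this form admits a strongly monotone linear problem. No symmetry of $K$ and no smoothness of its boundary are assumed.

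The closest earlier work lies outside complementarity theory. Derksen [7] introduced tight norms, and showed that they admit a slope decomposition and that their shrinkage maps compose additively. Our Lemma 4.1 is a conic form of his decomposition. The corresponding gradient flows are treated by Bungert et al. [4]. Polytopes which satisfy the strict form of our condition are called perfectly centered (see [3, 9]). Madden and Robertson [13] and Barnum and Hilgert [1] classify convex bodies on whose flags, or frames, a group is assumed to act transitively. We know of no earlier classification based on monotonicity of solutions.

In Section 3 we extend Megiddo's criterion to cones. Section 4 prepares the classification, which is proved in Section 5. In Section 6 we apply it to convex bodies and shrinkage maps, and show that the assumptions on $K$ are needed.

## 2. Preliminaries

A cone is *proper* if it is closed, convex, pointed and has interior points. Every point of $K$ lies in the relative interior $\operatorname{ri}G$ of exactly one face $G$, and $K\cap\operatorname{span}G=G$. The cone is *facially exposed* if every face has the form $K\cap w^\perp$ with $w\in K^*$. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

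Let $\Pi$ be the nearest point map of $K$. Then $z=\Pi x$ if and only if $x=z-w$ with $z\in K$, $w\in K^*$ and $\langle z,w\rangle=0$. The function $\frac12|\Pi x|^2$ has gradient $\Pi x$.

We call $f$ *admissible* if it is continuously differentiable, $f(0)=0$, and $\langle Df(z)v,v\rangle\ge\alpha|v|^2$ for some $\alpha>0$ and all $z,v$. The PCP then has a unique solution, which is Lipschitz in $t$.

Let $L$ be a compact connected smooth submanifold of codimension $k$, contained in a sphere about the origin. Denote its normal space at $x$ by $\Sigma_x$. We say that $L$ is *isoparametric* if its normal bundle has a parallel orthonormal frame $e_1,\dots,e_k$, and the principal curvatures along each of the fields
$$\Phi_\xi(x)=\sum_i\xi_ie_i(x),\qquad \xi\in\mathbf R^k,$$
are constant on $L$. A single point is allowed, with $k=n$. Put $L_\xi=\Phi_\xi(L)$.

**Theorem 2.1** (Terng [18, 19]; see [16, Chapters 6, 8]). *If $L$ is isoparametric, there is a finite reflection group $W$ of $\mathbf R^k$ with the following properties.*

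(i) *The sets $L_\xi$ cover $\mathbf R^n$, and $L_\xi\cap\Sigma_x=\{\Phi_{g\xi}(x):g\in W\}$ for all $x\in L$.*

(ii) *The orthogonal projection of $L_\xi$ on $\Sigma_x$ lies in the convex hull of $L_\xi\cap\Sigma_x$.*

(iii) *For every $W$-invariant polynomial $h$ there is a polynomial $\hat h$ on $\mathbf R^n$ which equals $h(\xi)$ on $L_\xi$.*

The references assume that $L$ lies in no hyperplane. The general case follows by splitting off a subspace on which $W$ acts trivially. By (ii),
$$\min_g\langle g\xi,\eta\rangle\le\langle y,y'\rangle\le\max_g\langle g\xi,\eta\rangle\qquad(y\in L_\xi,\ y'\in L_\eta).\tag{2.1}$$
In particular, if $\kappa$ is fixed by $W$, then $L_\kappa$ is a single point, which we denote by $\hat\kappa$. For a $W$-invariant set $P$ we write
$$\hat P=\bigcup_{\xi\in P}L_\xi .$$
For example, let $L$ be the set of symmetric matrices with prescribed distinct eigenvalues. Then $W$ consists of the permutations, and $\hat P$ is the set of matrices whose vector of eigenvalues lies in $P$.

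## 3. Monotonicity of solutions

Put $F=f+q$. For a face $G$ and $z\in\operatorname{ri}G$, let $v=v_G(z)$ be the unique vector of $\operatorname{span}G$ such that $F(z)-Df(z)v\perp G$.

**Theorem 3.1.** *Let $f$ be admissible and $q\in K^*$. Then $(f,q,K)$ is strongly monotone if and only if, for every face $G$ and every $z\in\operatorname{ri}G$,*
$$v_G(z)\in K\quad\text{and}\quad F(z)-Df(z)v_G(z)\in K^*.\tag{3.1}$$

**Proof.** Suppose that $t_0>0$ and $z(t_0)\in\operatorname{ri}G$. Then $w(t_0)\perp G$. By the implicit function theorem, near $t_0$ there is a locally unique $C^1$ curve $\tilde z(t)\in\operatorname{ri}G$ through $z(t_0)$ such that $\tilde w(t)\equiv F(\tilde z(t))+tp\perp G$. Differentiation gives
$$t\,\frac{d\tilde z}{dt}=v_G(\tilde z),\qquad -t^2\frac{d}{dt}\Big(\frac{\tilde w}{t}\Big)=F(\tilde z)-Df(\tilde z)v_G(\tilde z).\tag{3.2}$$

(a) Assume (3.1). By (3.2), $\tilde w(t)\in K^*$ for $t<t_0$ close to $t_0$. Hence $z=\tilde z$ there, and $z$ is monotone on a left neighbourhood of $t_0$. For each $y\in K^*$, the continuous function $\langle y,z(t)\rangle$ is thus non-decreasing on a left neighbourhood of every positive point. It is therefore non-decreasing.

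(b) Assume strong monotonicity, and let $z^0\in\operatorname{ri}G$. Take $p=-F(z^0)$ and $t_0=1$, so that $z(1)=z^0$ and $w(1)=0$. For $t<1$, both $z(t)$ and $z^0-z(t)$ lie in $K$, so $z(t)\in G$. By continuity, $z(t)\in\operatorname{ri}G$ for $t<1$ close to 1, and hence $z=\tilde z$ there. Since $z^0-z(t)\in K$ and $w(t)\in K^*$, (3.2) at $t=1$ gives (3.1). ∎

**Corollary 3.2.** *Let $M$ be positive definite and $q\in K^*$. Define $c_G\in\operatorname{span}G$ by $q-Mc_G\perp G$. Then $(M,q,K)$ is strongly monotone if and only if*
$$c_G\in K\quad\text{and}\quad q-Mc_G\in K^*\qquad\text{for every face }G.\tag{3.3}$$
*If $f$ is admissible, $Df(0)=M$, and $(f,q,K)$ is strongly monotone, then (3.3) holds.*

**Proof.** For the last statement, let $z\to0$ within $\operatorname{ri}G$ in (3.1). For the converse in the linear case, note that $v_G(z)=z+c_G$ and $F(z)-Mv_G(z)=q-Mc_G$. ∎

**Remark 3.3.** On the orthant, the first half of (3.1) is the condition of [15, Theorem 4.1], and the first half of (3.3) is Cottle's. There the second half follows from the first, applied to the faces with one more coordinate. On curved cones the second half is an additional restriction.

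## 4. Chains and the decomposition of a vector

Throughout this section $M=I$, condition (3.3) holds, $q\in\operatorname{int}K\cap\operatorname{int}K^*$, $K$ is semialgebraic, and $K$ and $K^*$ are facially exposed.

Call $c$ a *center* if $c\in K$, $q-c\in K^*$ and $\langle c,q-c\rangle=0$. Every $c_G$ is a center, and so are $0$ and $q$. For two centers, the numbers $\langle c,q-c'\rangle$ and $\langle c',q-c\rangle$ are non-negative. Their sum is $|c-c'|^2$ and their difference is $|c|^2-|c'|^2$. Hence
$$\langle c,c'\rangle\le\min(|c|^2,|c'|^2),\qquad \big||c|^2-|c'|^2\big|\le|c-c'|^2.\tag{4.1}$$
Call $c,c'$ *comparable* if the first inequality is an equality. This relation need not be transitive. Comparable centers of equal norm coincide.

A *chain* is a set of pairwise comparable centers which contains $0$ and $q$. We list its members by increasing norm, $0=c_0,\dots,c_k=q$. The *increments* $b_i=c_i-c_{i-1}$ are non-zero and pairwise orthogonal, and $|b_i|^2=|c_i|^2-|c_{i-1}|^2$. The *chamber* of the chain consists of the vectors
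$$x=\sum_i\mu_ib_i=\mu_kq+\sum_{i<k}(\mu_i-\mu_{i+1})c_i,\qquad\mu_1>\dots>\mu_k.\tag{4.2}$$
Its closure is the union of the chambers of the subchains.

**Lemma 4.1.** *Every $x$ lies in exactly one chamber. In the notation of (4.2),*
$$\Pi(x-sq)=\sum_i(\mu_i-s)^+b_i\qquad(s\in\mathbf R).\tag{4.3}$$

**Proof.** Subtract from $x$ the largest real multiple of $q$ which leaves a vector of $K$. Suppose that the remainder $z$ is non-zero and lies in $\operatorname{ri}G$. Then $c_G\in G$, and $c_G\ne0$ because $\langle c_G,z\rangle=\langle q,z\rangle>0$. Subtract the largest multiple of $c_G$ which leaves a vector of $K$. This multiple is positive, and the new remainder lies in a smaller face, which does not contain $c_G$. Continue until the remainder is zero. The centers used are distinct. They are comparable, since $G'\subset G$ implies $c_{G'}\perp q-c_G$. This gives (4.2).

The right side of (4.3) is a non-negative combination of the $c_i$. The vector $\sum(s-\mu_i)^+b_i$ is a non-negative combination of the $q-c_i$. These two vectors are orthogonal, and their difference is $x-sq$. This proves (4.3), which in turn determines the $\mu_i$ and $b_i$. ∎

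We denote the chain of $x$ by $\mathcal C(x)$ and call the $\mu_i$ its *eigenvalues*. Let $\varphi$ be a continuous piecewise linear function with finitely many pieces, and put $\varphi(x)=\sum\varphi(\mu_i)b_i$. By (4.3), this is a linear combination of $q$, $x$ and finitely many maps $\Pi(x-sq)$. Hence it is Lipschitz, and
$$\varphi(x)=\nabla\sum_i\Psi(\mu_i)|b_i|^2,\qquad\text{where }\Psi'=\varphi.\tag{4.4}$$

**Lemma 4.2.** *The function $|c|^2$ takes finitely many values on the set of centers.*

**Proof.** This set is semialgebraic. It has finitely many components, and any two points of a component are joined in it by a continuous path which is $C^1$ except at finitely many points [2, Chapter 2]. By (4.1), $|c|^2$ has zero derivative along such a path. ∎

This is the only use of semialgebraicity. Let $\delta$ be the least distance between two of these values. The *profile* of $x$ is the step function $x^*$ on $(0,|q|^2)$ which equals $\mu_i$ on $(|c_{i-1}|^2,|c_i|^2)$. By (4.1) and (4.2),
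$$\langle x,y\rangle\le\int x^*y^*,\tag{4.5}$$
with equality if and only if $\mathcal C(x)\cup\mathcal C(y)$ is a chain. Consequently $|x|=\|x^*\|_2$ and
$$\sqrt\delta\,\|x^*-y^*\|_\infty\le\|x^*-y^*\|_2\le|x-y|.$$

Define
$$B_y=\{x:\mathcal C(x)\cup\mathcal C(y)\text{ is a chain}\},\qquad A_y=B_y+\operatorname{span}\mathcal C(y).$$
For a center $c$, put $H_c=K\cap(q-c)^\perp$ and $N_c=K^*\cap c^\perp$.

**Lemma 4.3.** *For a center $c$ we have $B_c=\mathbf Rq+H_c-N_c$. Every $x\in B_c$ can be written as $sq+z-w$ with $z\in H_c$, $w\in N_c$ and $z\perp w$.*

**Proof.** Let $x\in B_c$. Write $x=\sum\mu_ib_i$ over the chain $\mathcal C(x)\cup\{c\}$, with $c=c_j$. Choose $s$ with $\mu_i\ge s$ for $i\le j$ and $\mu_i\le s$ for $i>j$. Then (4.3) gives the stated representation.

Conversely, let $x=sq+z-w$ with $z\in H_c$ and $w\in N_c$, and put $\tau=|c|^2$. Choose $\bar c$ on a segment between consecutive members of $\mathcal C(x)$ so that $\langle q,\bar c\rangle=\tau$. Then $\bar c\in K$ and $q-\bar c\in K^*$, so
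$$\int_0^\tau x^*=\langle x,\bar c\rangle\le s\tau+\langle z,q\rangle=\langle x,c\rangle .$$
Thus equality holds in (4.5) for the pair $x,c$. ∎

It follows that $B_y=\bigcap_{c\in\mathcal C(y)}B_c$ is a convex cone. Also, $A_y$ is the cone of vectors $a$ such that $y+\epsilon a\in B_y$ for small $\epsilon>0$. A *level set* is a non-empty set of the form $\{x:x^*=y^*\}$. It is compact and lies in a sphere about the origin.

**Lemma 4.4.** *For every level set $Y$ there are $\rho>0$ and a Lipschitz gradient map $\pi$ such that the following hold.*

(i) *If $\operatorname{dist}(x,Y)\le\rho$, then $\pi x$ is a nearest point of $Y$ to $x$, and $\mathcal C(\pi x)\subset\mathcal C(x)$.*

(ii) *If $y\in Y$ and $|a|\le\rho$, then $a\in A_y$ if and only if $\pi(y+a)=y$.*

**Proof.** The points of $Y$ have common eigenvalues $\mu_i$. Let $\gamma>0$ be at most the least gap between them, and put $\rho=\gamma\sqrt\delta/4$. Let $\varphi$ be non-decreasing, piecewise linear, and equal to $\mu_i$ on $[\mu_i-\gamma/4,\mu_i+\gamma/4]$. Put $\pi x=\varphi(x)$.

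If $\operatorname{dist}(x,Y)\le\rho$, then $\pi x$ lies in the closed chamber of $x$ and has the profile of $Y$. By (4.5) it maximizes $\langle x,\cdot\rangle$ over $Y$. This proves (i), and also the "if" part of (ii).

Now let $a\in A_y$ and $|a|\le\rho$. For small $\epsilon$, the points $y$ and $y+\epsilon a$ lie in one closed chamber. Write $y=\sum\mu_i'b_i$ and $a=\sum\alpha_ib_i$ over its chain. Then $|\alpha_i|\le\gamma/4$, and $\alpha_i\ge\alpha_{i+1}$ whenever $\mu_i'=\mu'_{i+1}$. So $y+a$ lies in the same closed chamber, and $\pi(y+a)=y$. ∎

Three consequences will be used repeatedly. First, $x-\pi x\in A_{\pi x}$ near $Y$. Second, the set $\{(y,a):y\in Y,\ a\in A_y\}$ is closed. Third, since $y$ is a nearest point of $Y$ to $y+\rho a/|a|$,
$$2\rho\langle a,y'-y\rangle\le|a|\,|y'-y|^2\qquad(y,y'\in Y,\ a\in A_y).\tag{4.6}$$

The next lemma is the only place in this section where facial exposedness is needed.

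**Lemma 4.5.** *Every $A_y$ is a linear subspace.*

**Proof.** For a center $c$, let $\Lambda_c=A_c\cap(-A_c)$. If the sum of two vectors of $A_c$ lies in $\Lambda_c$, then both do.

(a) *If $A_c\ne\Lambda_c$, then $A_c\cap\Lambda_c^\perp$ contains two vectors with negative inner product.*

Put $H=H_c+\mathbf Rc$ and $N=N_c+\mathbf R(q-c)$. Then $\langle H,N\rangle\ge0$. By Lemma 4.3, $A_c=H-N$, and every vector of $A_c$ has the form $h-h'$ with $h\in H$, $h'\in N$ and $h\perp h'$. Since $A_c\ne\Lambda_c$, one of $H_c$ and $N_c$ is not contained in $\Lambda_c$.

Suppose that $h_0\in H_c\setminus\Lambda_c$. The set $G=H_c\cap\Lambda_c$ is a face of $K$ which contains $c$. Hence $G=K\cap w^\perp$ for some $w\in N_c$, and $\langle w,h_0\rangle>0$. Let $l$ be the orthogonal projection of $w$ on $\Lambda_c$. Then $l\perp G$.

Write $l=h-h'$ as above. Then $h\in H\cap\Lambda_c=G+\mathbf Rc$, so $|h|^2=\langle h,l\rangle=0$. The same argument applies to $-l$. Thus $\pm l\in N$, and $l\perp h_0$. The projections of $h_0$ and $-w$ on $\Lambda_c^\perp$ lie in $A_c$, and their inner product is
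$$\langle h_0,l-w\rangle=-\langle h_0,w\rangle<0 .$$

If $N_c\not\subset\Lambda_c$, interchange $K$ with $K^*$, $c$ with $q-c$, and $H$ with $N$, and argue in the same way.

(b) *$A_c=\Lambda_c$ for every center.*

Suppose not. Among the centers for which this fails, choose $c$ with $\dim\Lambda_c$ least. Its level set $Y$ consists of the centers of norm $|c|$. The non-zero closed pointed cone $A_c\cap\Lambda_c^\perp$ has an exposed ray. So there are a unit vector $\nu\perp\Lambda_c$ and a vector $v$ such that
$$\langle v,A_c\rangle\le0,\qquad A_c\cap v^\perp=\Lambda_c+\mathbf R_+\nu .$$
Let $s_j\downarrow0$, $x_j=c+s_j(v+\nu)$ and $c^j=\pi x_j$. After passing to a subsequence, $(c^j-c)/s_j\to v'$.

By (4.6) at $c$, we have $\langle v',A_c\rangle\le0$. If $a_j\in A_{c^j}$ and $a_j\to a$, then $a\in A_c$, and (4.6) at $c^j$ gives $\langle a,v'\rangle\ge0$. Hence $a\in A_c\cap v'^\perp$. Apply this to $a_j=(x_j-c^j)/s_j$. We obtain $v+\nu=v'+a$, an orthogonal decomposition with respect to $A_c$ and its polar cone. Such a decomposition is unique, so $v'=v$ and $a=\nu$.

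Thus every limit of vectors of the cones $A_{c^j}$ lies in $\Lambda_c+\mathbf R_+\nu$, and $\nu$ is such a limit. Since $-\nu$ is not a limit, $A_{c^j}$ is not a subspace for large $j$. Therefore $\dim\Lambda_{c^j}\ge\dim\Lambda_c$. Every limit of vectors of the $\Lambda_{c^j}$ lies in $\Lambda_c$, so $\Lambda_{c^j}\to\Lambda_c$. It follows that all unit vectors of $A_{c^j}\cap\Lambda_{c^j}^\perp$ tend uniformly to $\nu$. This contradicts (a).

(c) By (b), $c\in\operatorname{ri}B_c$ for every center. If $c\in\mathcal C(y)$, then $y-\epsilon c\in B_c$ for small $\epsilon>0$, so $y\in\operatorname{ri}B_c$. Hence $A_y=\bigcap_{c\in\mathcal C(y)}\operatorname{span}B_c$. ∎

The following is a form of the known fact that a set of positive reach with linear tangent cones is a manifold [12]. We include a proof of the statement that we need.

**Lemma 4.6.** *On a level set $Y$, the number $\dim A_y$ is locally constant. For $y\in Y$, the maps*
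$$\pi_{x,s}(v)=\big(\pi(x+sv)-\pi x\big)/s$$
*converge locally uniformly, as $x\to y$ and $s\downarrow0$, to the orthogonal projection on $A_y^\perp$.*

**Proof.** These maps are uniformly Lipschitz gradient maps which vanish at $0$. Let $Q$ be a limit along a sequence $x_j\to y$, $s_j\downarrow0$. For $x,x'$ near $Y$, put $a=x-\pi x$ and $a'=x'-\pi x'$. Applying (4.6) to $\pm a$ and $\pm a'$ gives
$$2\rho\,|\langle a-a',\pi x-\pi x'\rangle|\le(|a|+|a'|)\,|\pi x-\pi x'|^2 .$$
In the limit, $\langle(v-v')-(Qv-Qv'),\,Qv-Qv'\rangle=0$ for all $v,v'$. So $2Q-I$ is an isometry which fixes $0$, and is therefore linear. As a limit of gradients, $Q$ is symmetric. Thus $Q$ is an orthogonal projection.

Fix an orthonormal basis $v_1,\dots,v_n$, and put $\theta(x,s)=\sum\langle\pi_{x,s}(v_i),v_i\rangle$. By compactness there is $r>0$ such that $\theta$ is within $1/3$ of an integer when $|x-y|<r$ and $0<s<r$. By continuity this is always the same integer $m$. So every limit $Q$, taken at any $y'\in Y$ with $|y'-y|<r$, has rank $m$.

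Take such a limit with $x_j=y'$. Its range is orthogonal to $A_{y'}$ by (4.6), and $v-Qv\in A_{y'}$ by closedness. Hence $Q$ is the projection on $A_{y'}^\perp$, and $\dim A_{y'}=n-m$. Constant dimension and closedness imply that $A_{y'}$ depends continuously on $y'$. For an arbitrary limit $Q$ at $y$, (4.6) at $\pi x_j$ now shows that its range is orthogonal to $A_y$. As its rank is $m$, it is the projection on $A_y^\perp$. ∎

Let $U_k$ be the set of points whose chain is maximal and has $k$ increments. If a chain contains $\mathcal C(x)$, then all its members lie in $B_x$. Hence $x\in U_k$ if and only if $x$ has $k$ eigenvalues and $\dim A_x=k$.

**Lemma 4.7.** (i) *The set $U_k$ is open, and the numbers $|b_i|$ are locally constant on it. A limit of points of $U_k$ which has at least $k$ eigenvalues belongs to $U_k$.*

(ii) *The span $\Sigma$ of a maximal chain is the union of finitely many closed chambers of maximal chains, each of which spans $\Sigma$.*

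**Proof.** (i) Let $x$ be close to $y$, and let $\pi$ belong to the level set of $y$. Then $\mathcal C(\pi x)\subset\mathcal C(x)$ and $\dim A_{\pi x}=\dim A_y$. If $y\in U_k$, then $\pi x\in U_k$, and the two chains coincide by maximality. If $x\in U_k$ and $y$ has at least $k$ eigenvalues, the two chains coincide by counting. Both assertions follow.

(ii) Let $k=\dim\Sigma$. The chambers of the maximal chains which span $\Sigma$ are disjoint open cones in $\Sigma$. By Lemma 4.2 they have finitely many shapes, so they are finite in number. We show that each facet of such a chamber is shared with another one on the opposite side. The union of their closures is then closed, and its boundary lies in finitely many subspaces of codimension two. It is therefore all of $\Sigma$.

Let $y$ be in the relative interior of a facet, so that $y$ has $k-1$ eigenvalues. Put $V=A_y\cap\mathcal C(y)^\perp$, and let $a_0\in V\cap\Sigma$ be the unit vector pointing into the given chamber. Fix a small $\epsilon>0$. By Lemma 4.4, for every unit $a\in V$ the chain of $y+\epsilon a$ contains $\mathcal C(y)$, and it does so strictly.

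If $\dim V\ge2$, the set of unit $a\in V$ with $y+\epsilon a\in U_k$ is open and closed by (i). It contains $a_0$, and hence also $-a_0$. If $\dim V=1$, then $A_y=\Sigma$, so no chain containing $\mathcal C(y)$ has more than $k$ increments. Again $y-\epsilon a_0\in U_k$. In both cases the chain of $y-\epsilon a_0$ spans $\Sigma$ and gives the required chamber. ∎

## 5. On the cones which admit strong monotonicity

**Theorem 5.1.** *Let $K$ be a proper cone and let $M$ be symmetric and positive definite. Assume that $q\in\operatorname{int}K^*$ and $M^{-1}q\in\operatorname{int}K$. Then the following are equivalent.*

(i) *$K$ is semialgebraic, $K$ and $K^*$ are facially exposed, and $(f,q,K)$ is strongly monotone for some admissible $f$ with $Df(0)=M$.*

(ii) *There are an isoparametric submanifold with group $W$, a $W$-invariant proper polyhedral cone $P$, and a $W$-fixed vector $\kappa\in\operatorname{int}P\cap\operatorname{int}P^*$ such that*
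$$M^{1/2}K=\hat P,\qquad M^{-1/2}q=\hat\kappa,$$
*and, for every face of $P$, the orthogonal projection $c$ of $\kappa$ on the span of that face satisfies $c\in P$ and $\kappa-c\in P^*$.*

*When these conditions hold, one may take $f(z)=Mz$ in* (i).

**Proof.** Replacing $z$ by $M^{1/2}z$ and $w$ by $M^{-1/2}w$, we may assume that $M=I$. Parts (a)–(e) prove that (i) implies (ii), and parts (f) and (g) prove the converse. Under (i), Corollary 3.2 shows that the results of Section 4 apply.

(a) *A moving frame.* Maximal chains exist, so $U_k\ne\emptyset$ for some $k$. On $U_k$ define
$$e_i=b_i/|b_i|,\qquad u_i=|b_i|\mu_i=\langle x,e_i\rangle,\qquad\Phi_\xi=\sum\xi_ie_i .$$
Let $\Sigma_x$ be the span of the $e_i(x)$, and let $T_x=\Sigma_x^\perp$. Apply (4.4) to a function which equals 1 near one eigenvalue and 0 near the others. With Lemma 4.7(i), this shows that $e_i$ is locally Lipschitz and $\nabla u_i=e_i$.

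Fix a component $U$ of $U_k$. Call $x\in U$ *good* if all the $e_i$ are differentiable at $x$. Almost every point is good. At a good point $De_i$ is symmetric. It vanishes on $\Sigma_x$, because $e_i$ is constant on the chamber of $x$. So it has range in $T_x$ and restricts to a symmetric operator $S_i(x)$ on $T_x$. Put $S_\xi=\sum\xi_iS_i$. Differentiating $x=\sum u_ie_i$ gives
$$S_{u(x)}(x)=I.\tag{5.1}$$

(b) *The profile of $\Phi_\xi(x)$ does not depend on $x\in U$.* By Lemma 4.7(ii) and (4.3), $\Pi(y-sq)\in\Sigma_x$ for all $y\in\Sigma_x$. Thus the locally Lipschitz function
$$x\mapsto\tfrac12|\Pi(\Phi_\xi(x)-sq)|^2$$
has zero derivative at every good point, and is constant on $U$. The values $\frac12|\Pi(y-sq)|^2=\frac12\int((y^*-s)^+)^2$, for $s\in\mathbf R$, determine $y^*$. This proves the claim.

(c) *For every $\xi$ and every good $x$,*
$$\dim\ker S_\xi(x)=\dim A_y-k,\qquad\text{where }y=\Phi_\xi(x).\tag{5.2}$$

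Let $\Omega$ be the set of $\xi$ for which $y$ has $k$ eigenvalues. By (b) and Lemma 4.7, $\Omega$ is open, dense, and independent of $x$.

Suppose first that $\xi\in\Omega$. Then $y\in U_k$ and $A_y=\Sigma_y=\Sigma_x$. By (b), $u_i(\Phi_\xi(x))$ is a function of $\xi$ alone. Its derivative with respect to $\xi_j$ is $\langle e_i(y),e_j(x)\rangle$, which is therefore independent of $x$. So each $e_j$ is a fixed linear combination of the maps $e_i\circ\Phi_\xi$ on $U$. Since the $e_i$ are locally Lipschitz, $S_\xi v=0$ implies $S_jv=0$ for all $j$. Then $v=0$ by (5.1), and (5.2) holds.

Now let $\xi$ be arbitrary. Let $Y$ be the level set of $y$, with its map $\pi$, and choose $\xi'\in\Omega$ close to $\xi$. For every $\bar x\in U$, the point $\pi\Phi_{\xi'}(\bar x)$ lies in $Y\cap\Sigma_{\bar x}$, within $2|\xi'-\xi|$ of $\Phi_\xi(\bar x)$. The set $Y\cap\Sigma_{\bar x}$ is finite, since it meets each closed chamber at most once. By (b), its coordinates in the frame do not depend on $\bar x$. Hence, for $\xi'$ close enough to $\xi$,
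$$\Phi_\xi=\pi\circ\Phi_{\xi'}\quad\text{on }U.$$

Note that $\Sigma_x\subset A_y$, by Lemma 4.7(ii). Put $x'=\Phi_{\xi'}(x)$. For $v\in T_x$, write $S_{\xi'}v=v_1+v_2$ with $v_1\in A_y$ and $v_2\perp A_y$. For small $s>0$, Lemma 4.4(ii) gives $\pi(x'+sv_1)=y$. If $\xi'$ is close enough to $\xi$, Lemma 4.6 gives
$$|\pi(x'+sv_1+sv_2)-y|\ge s|v_2|/2 .$$
So $S_\xi v=0$ if and only if $v_2=0$. Since $S_{\xi'}$ is invertible, the kernel of $S_\xi$ has the dimension of $A_y\cap T_x$. This proves (5.2).

(d) *Smoothness.* By (b) and Lemma 4.6, the right side of (5.2) is independent of $x\in U$. Denote it by $m(\xi)$. Fix a good point $x_0$, and write $S^0_\xi=S_\xi(x_0)$. For $x\in U$ we have $m(u(x))=0$, so $S^0_{u(x)}$ is invertible. It equals $I$ at $x=x_0$, and hence is positive definite throughout the connected set $U$.

Let $x$ be good and $u=u(x)$. The operators $S_\xi(x)$ and $(S^0_u)^{-1}S^0_\xi$ are both diagonalizable over the reals. By (5.1) and (5.2), each real $s$ has the same multiplicity $m(\xi-su)$ as an eigenvalue of either one. So they have the same spectrum. Taking traces,
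$$\Delta u_i=\operatorname{tr}\big((S^0_{u})^{-1}S^0_i\big)\quad\text{almost everywhere in }U.$$
The right side is a smooth function of $u$, and $u$ has locally Lipschitz derivatives. By interior regularity for the Poisson equation, applied repeatedly, $u$ is smooth. Thus every point of $U$ is good, and the spectrum of $S_\xi(x)$ depends only on $\xi$ and $u(x)$.

(e) *The submanifold and the polyhedral cone.* Let $L$ be the component containing $x_0$ of the level set of $x_0$. It is compact. By Lemma 4.6 it lies in $U_k$, and hence in $U$. Near each point of $L$, the level set coincides with $\{u=u(x_0)\}$. So $L$ is a smooth submanifold with normal spaces $\Sigma_x$. The frame $e_i$ is parallel, because its derivatives are tangent to $L$. The shape operators are $-S_\xi$, and their spectra are constant on $L$ by (d). Thus $L$ is isoparametric.

By (4.3), $y\in K$ if and only if $y^*\ge0$. Hence, by (b), each $L_\xi$ is either contained in $K$ or disjoint from it. Theorem 2.1(i) now gives $K=\hat P$, where $P=\{\xi:\Phi_\xi(x_0)\in K\}$ is $W$-invariant. By Lemma 4.7(ii), the convex cone $K\cap\Sigma_{x_0}$ is generated by finitely many centers, so $P$ is polyhedral.

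We have $q=\Phi_\kappa(x)$ for all $x\in L$, where $\kappa_i=|b_i|$. So $\kappa$ is fixed by $W$ and $q=\hat\kappa$. The assumptions on $q$ give $\kappa\in\operatorname{int}P\cap\operatorname{int}P^*$. Finally, $\Pi$ maps $\Sigma_{x_0}$ into itself. So for $p\in\Sigma_{x_0}$, the monotone solution $z(t)=\Pi(-tp-q)$ is also the solution of the problem over $K\cap\Sigma_{x_0}$. Thus $(I,\kappa,P)$ is strongly monotone, and Corollary 3.2 gives the inequalities in (ii).

(f) *The converse.* Assume (ii). As for spectral sets of matrices (cf. [11]), duality passes through the sweeping. By (2.1), vectors of $\hat P$ and $\widehat{P^*}$ have non-negative inner products. If $\xi\notin P$, then $\Phi_\xi(x)$ has negative inner product with $\Phi_\eta(x)$ for some $\eta\in P^*$. The same holds with $P$ and $P^*$ interchanged. Hence $K^*=\widehat{P^*}$.

Every $p$ lies in some $\Sigma_x$. The solution of the problem for $(I,\kappa,P)$, transported to $\Sigma_x$, is then a solution over $K$, and so it is the unique one. It is monotone by Corollary 3.2. In the same way, $\Pi$ maps each $\Sigma_x$ into itself.

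Let $h$ be a finite list of $W$-invariant polynomials which separates the orbits of $W$. Then $K=\{y:\hat h(y)\in h(P)\}$, which is semialgebraic.

(g) *Facial exposedness.* Let $G$ be a face of $K$ and let $z=\Phi_\zeta(x)\in\operatorname{ri}G$. Let $G_0$ be the face of $P$ with $\zeta\in\operatorname{ri}G_0$. Choose $\eta\in P^*$ with $G_0=P\cap\eta^\perp$, and put $w=\Phi_\eta(x)$. The stabilizer of $\eta$ in $W$ preserves $G_0$. Averaging $\zeta$ over it keeps $\zeta$ in $\operatorname{ri}G_0$, and hence keeps $z$ in $\operatorname{ri}G$. So we may assume that this stabilizer fixes $\zeta$.

Clearly $G\subset K\cap w^\perp$. Conversely, let $z'\in K\cap w^\perp$. The vector $z'-w$ lies in some $\Sigma_{x'}$. Since $\Pi(z'-w)=z'$, both $z'$ and $w$ lie in $\Sigma_{x'}$. Write $w=\Phi_{g\eta}(x')$ with $g\in W$, and put $z''=\Phi_{g\zeta}(x')$. Then
$$w+\epsilon z\in L_{\eta+\epsilon\zeta},\qquad w-\epsilon z''\in L_{\eta-\epsilon\zeta}.$$
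For small $\epsilon>0$, (2.1) and the choice of $\zeta$ show that these two sets are at distance at least $2\epsilon|\zeta|$. Hence $|z+z''|\ge2|\zeta|$. As $|z|=|z''|=|\zeta|$, we get $z=z''$.

In the coordinates of $\Sigma_{x'}$, we now have $z\in\operatorname{ri}gG_0$ and $z'\in gG_0$. So $z-\epsilon z'\in K$ for small $\epsilon>0$, and $z'\in G$. Thus $G=K\cap w^\perp$. The same argument applies to $K^*=\widehat{P^*}$. ∎

**Remark 5.2.** A compact isoparametric submanifold is a product of irreducible ones [18]. An irreducible factor of codimension one is a sphere. One of codimension two is an isoparametric hypersurface of a sphere, and may be inhomogeneous [8]. By Thorbergsson's theorem [20], one of codimension at least three is a principal orbit of the isotropy representation of a symmetric space.

Thus, apart from the inhomogeneous hypersurfaces, the cones of Theorem 5.1 are given by finitely many linear inequalities in ordinary coordinates, Euclidean lengths, eigenvalues, singular values, and their analogues for the other symmetric spaces. By part (f), every solution path of the linear problem stays in one normal space, where it solves a polyhedral problem.

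**Remark 5.3.** Theorem 5.1 determines $K$, $q$ and $Df(0)$. The nonlinear mappings allowed on such a cone are those which satisfy (3.1). We have not treated non-symmetric $Df(0)$, or vectors $q$ which violate the two interiority conditions. Some restriction on $q$ is necessary, since $(I,0,K)$ is strongly monotone for every $K$.

## 6. On convex bodies and shrinkage

Let $C$ be a compact convex set with $0\in\operatorname{int}C$. Call $C$ *centered* if every non-empty face $G$ contains a point which is an outer normal vector of $C$ along $G$. That point is necessarily the point $o_G$ of the affine hull of $G$ nearest to the origin.

Let $R_sx=x-\Pi_{sC}x$, where $\Pi_{sC}$ is the nearest point map of $sC$. This is the shrinkage map, that is, the proximal map of $s$ times the support function of $C$. For the cube it is soft thresholding.

**Lemma 6.1.** *Let $K_C=\{(\tau,x):\tau\ge0,\ x\in\tau C\}$ and $q=(1,0)$. The following are equivalent:* (i) *$C$ is centered;* (ii) *$(I,q,K_C)$ is strongly monotone;* (iii) *$R_tR_s=R_{s+t}$ for all $s,t>0$.*

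**Proof.** The projection of $q$ on the span of the cone over $G$ is $(1,o_G)/(1+|o_G|^2)$. So (3.3) says that $o_G\in C$ and $\langle o_G,x\rangle\le|o_G|^2$ for all $x\in C$. This is (i).

Assume (i), and let $\sigma_s=\Pi_{sC}x$. Fix $r>0$, and let $G$ be the face with $\sigma_r/r\in\operatorname{ri}G$. As $s$ decreases from $r$, we have $\sigma_s=\sigma_r-(r-s)o_G$ until this point reaches the relative boundary of $sG$. We then continue with a smaller face. Hence $\sigma_r-\sigma_s\in(r-s)G$ for all $s<r$. Since $R_rx$ is an outer normal along $G$, and $R_sx=(\sigma_r-\sigma_s)+R_rx$, it follows that $R_{r-s}R_sx=R_rx$.

Assume (iii), and let $x\in\operatorname{ri}G$ and $s<1$. Then $R_{1-s}R_sx=0$, so $R_sx=(1-s)y$ with $y\in C$. Thus $x=sy'+(1-s)y$, where $sy'=\Pi_{sC}x$, and so $y,y'\in G$. For $s$ close to 1 we have $y'\in\operatorname{ri}G$. Then $y$ is an outer normal along $G$, which proves (i). ∎

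**Theorem 6.2.** *Let $C$ be compact and convex, with $0\in\operatorname{int}C$. The following are equivalent.*

(i) *$C$ is semialgebraic, $C$ and its polar are facially exposed, and the shrinkage maps of $C$ form a semigroup.*

(ii) *$C=\hat Q$ for some isoparametric submanifold and some $W$-invariant centered polytope $Q$ with $0\in\operatorname{int}Q$.*

**Proof.** Apply Theorem 5.1 and Lemma 6.1 to $K_C$. Its dual is the cone over the negative of the polar of $C$. The vector $q=\hat\kappa$ is normal to $L$ everywhere, so $L$ lies in a hyperplane $\tau=\text{const}$ and may be regarded as an isoparametric submanifold of the space of $C$. Under this identification $P=K_Q$, and $K_C=\hat P$ is equivalent to $C=\hat Q$. By Lemma 6.1, the inequalities for $P$ say that $Q$ is centered. The converse follows by reading the same identifications backwards. ∎

By [7, Proposition 2.12], Theorem 6.2 applies to every tight norm whose unit ball and dual ball are semialgebraic and facially exposed. In three dimensions, the bodies of the theorem are balls, centered polytopes, and solids obtained by rotating a centered polygon about an axis of symmetry through the origin.

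**Remark 6.3.** Facial exposedness cannot be omitted from Theorems 5.1 and 6.2. Let $X$ be any non-empty compact smooth semialgebraic submanifold of positive codimension in the unit sphere. Let $C$ be the convex hull of the unit ball and $rX$, where $r>1$ is close to 1.

Every unit vector $v$ with $r\max_{y\in X}\langle v,y\rangle\ge1$ has a unique nearest point in $X$. So the proper faces of $C$ are unit vectors $v$, points $ry$, and segments $[v,ry]$ with $r\langle v,y\rangle=1$. The corresponding points $o_G$ are $v$, $ry$ and $v$, and each is an outer normal. Thus $C$ is centered and semialgebraic. The endpoints $v$ of the segments are not exposed, so $C$ is not of the form $\hat Q$. Since $X$ is arbitrary and can be recovered from $C$, every such manifold occurs in this larger class.

**Remark 6.4.** Semialgebraicity cannot be omitted either. Let $C$ be the convex hull of the points of the unit circle at the angles $0$, $\pm2\pi/3$ and $\pm1/j$, $j=1,2,\dots$. It is centered, and both $C$ and its polar are facially exposed. It is neither a polygon nor a disc, so it is not of the form $\hat Q$.
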